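\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\DL}{\mathcal{ALCQPIH}_{R^+}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\clos}{\mathit{clos}}
\newcommand{\tp}{\mathit{tp}}

\begin{document}

\title{A Short Decidability Proof for an Expressive Description Logic with Rational Grading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Part restrictions compare the share of an object's neighbours that have some property with a rational threshold. The logic $\DL$ is Yanchev's extension of $\mathcal{ALCQIH}_{R^+}$ with part restrictions on simple roles. We give a short proof that its satisfiability and subsumption problems are decidable with respect to role hierarchies and terminologies. The procedure deletes arcs from one finite graph and takes exponential time, with numbers in binary. When only simple roles must have finite neighbourhoods, it needs just graph reachability, and the arithmetic in the proof is one lemma on ordering the terms of a sum. One further rule, tested by linear programming, covers the semantics in which all roles must have finite neighbourhoods. The procedure replaces the original tableaux algorithm, whose printed bound on the number of neighbours we show to be too small.
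\end{abstract}

\section{Introduction}

Description Logics (DLs) describe objects through their relations, called roles, to other objects. \emph{Transitive roles} let a description reach over any number of steps, \emph{role hierarchies} make one relation a special case of another, and \emph{inverse roles} let a relation be read backwards. Adding these and \emph{qualifying number restrictions} to $\mathcal{ALC}$ gives the decidable logic $\mathcal{ALCQIH}_{R^+}$, also called $\mathcal{SHIQ}$ \cite{HST}.

Yanchev \cite{Y} extends this logic to $\DL$ with the \emph{part restrictions} $MrR.C$ and their duals $WrR.C$. The concept $MrR.C$ says that the share of $R$-neighbours satisfying $C$ exceeds $r$. His main theorem gives a decision procedure for satisfiability and subsumption with respect to role hierarchies and terminologies. The difficulty is that a ratio does not say how many neighbours to create. His argument combines pair-wise blocking with the \emph{indices technique}, a case analysis of interacting ratios that is meant to bound this number.

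Linear constraints on neighbours have also been studied in general form, first without inverse roles \cite{DL06,Baader}, then in the guarded two-variable logic $\mathsf{GP}^2$ \cite{BOPT}. Satisfiability in $\mathsf{GP}^2$ is EXPTIME-complete, as shown by Bednarczyk and Fiuk \cite{BF} and by Lu and Tan \cite{LT}. The latter paper is the closest to this one, and gives the shortest earlier route to decidability of $\DL$ that we know. One eliminates transitivity as in \cite{Tobies}, translates into $\mathsf{GP}^2$, and passes to a normal form. One then eliminates types and edges, solving an integer program for each test with the help of the small-solution theorems of \cite{Pap,ES}.

The proof below needs no translation, blocking, bound on the number of neighbours, or theorem of integer programming. The admissible neighbourhoods, of all sizes, are exactly the tours through one vertex of a finite graph. The algorithm deletes the arcs of this graph that cannot be used.

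Several ingredients are borrowed. Elimination goes back to Pratt \cite{Pratt}. Our links are the edges of \cite{LT}, with the transitivity condition of \cite{HST} built in. Eisenbrand and Weismantel \cite{EW} use graphs of partial sums to solve integer programs. They rely on the Steinitz lemma, of which we need only a weak form. The idea of its proof, following a line segment, is known from work on linear Diophantine systems (cf.\ \cite{Pottier}).

Two points about the statement in \cite{Y} need care. First, it asserts the correctness of a particular algorithm, and that algorithm, as printed, rejects a satisfiable concept (Section~\ref{sec:ban}). We therefore prove decidability with a different algorithm. Second, the semantics in \cite{Y} requires finite neighbourhoods for all roles, whereas the model construction there secures them only for simple roles. We treat both readings. For the weaker one, only the proof is new. For the stricter one, which the route through \cite{LT} does not cover, we know of no earlier proof. There we add a one-sided version of the balance equations used for finite models \cite{LST,PH,BLT}.

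\section{Syntax and Semantics of $\DL$}

\begin{definition}
A \emph{role} is a role name $P$ or its inverse $P^-$. We put $\Inv(P)=P^-$ and $\Inv(P^-)=P$. Some role names are declared transitive, and these and their inverses are the \emph{transitive roles}.

A \emph{role hierarchy} is a finite set of inclusions $R\sqsubseteq S$ between roles. The relation $\sqsubseteq^*$ is the least preorder containing $(R,S)$ and $(\Inv(R),\Inv(S))$ for each of them. A role $S$ is \emph{simple} if there is no transitive $T\sqsubseteq^* S$.

\emph{Concepts} are built from concept names by $\neg$, $\sqcap$, $\sqcup$ and the constructors
\[
\exists R.C,\quad \forall R.C,\quad {\geqslant}nS.C,\quad {\leqslant}nS.C,\quad MrS.C,\quad WrS.C,
\]
where $R$ is any role, $S$ is simple, $n\in\mathbb N$, and $r\in(0,1)$ is rational. A \emph{terminology} is a finite set of inclusions $C\sqsubseteq C'$ between arbitrary concepts.
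\end{definition}

An interpretation $\I$ is defined as usual. In particular, $\Inv(R)^\I$ is the converse of $R^\I$, and transitive roles denote transitive relations. Write $R^\I(x)=\{y\mid (x,y)\in R^\I\}$. Then
\[
x\in(MrS.C)^\I\quad\text{iff}\quad \sharp\bigl(S^\I(x)\cap C^\I\bigr)>r\cdot\sharp S^\I(x),
\]
and $WrS.C$ means $\neg MrS.\neg C$. This definition needs a finiteness requirement.
\begin{itemize}
\item In the \emph{weak semantics}, $S^\I(x)$ is finite for all $x$ and all simple roles $S$.
\item In the \emph{strict semantics}, $R^\I(x)$ is finite for all $x$ and all roles $R$.
\end{itemize}

A concept $D$ is \emph{satisfiable} if $D^\I\neq\emptyset$ in some interpretation that satisfies the hierarchy and the terminology. Such an interpretation is a \emph{model} of $D$. A concept $C'$ \emph{subsumes} $C$ iff $C\sqcap\neg C'$ is unsatisfiable, so it is enough to decide satisfiability.

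The two semantics differ. Let $F\sqsubseteq T$ with $T$ transitive, and take the axiom $\top\sqsubseteq\exists F.A\sqcap{\leqslant}1F^-.\top$, where $\top=A\sqcup\neg A$. Any instance of $\neg A$ starts an infinite $F$-chain of distinct objects. Thus $\neg A$ has a weak model, on $\mathbb N$, but no strict one.

From now on $\sqcup$, $\forall$, $\leqslant$ and $W$ are abbreviations, expressed through negation. A \emph{restriction} is a concept of one of the three forms in the table below. Suppose an object has finitely many $R$-neighbours, $n^+$ of them in $C$ and $n^-$ outside $C$. Then a restriction holds at it iff
\begin{equation}\label{eq:lin}
\alpha n^+ +\beta n^-\geq\gamma,
\end{equation}
with the following integer coefficients:
\[
\begin{array}{l|ccc}
 &\ \alpha\ &\ \beta\ &\ \gamma\ \\ \hline
\exists R.C&1&0&1\\
{\geqslant}nR.C&1&0&n\\
M\frac pq R.C\ &\ q-p\ &-p&1
\end{array}
\]
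The negation of (\ref{eq:lin}) has the same form, with coefficients $(-\alpha,-\beta,1-\gamma)$.

Fix a concept $D$, a role hierarchy and a terminology. Let $\mathbf R$ consist of the roles occurring in them and their inverses. Let $\clos$ consist of the subconcepts of $D$ and of the terminology, together with $\exists T.C$ for every such subconcept $\exists R.C$ and every transitive $T\in\mathbf R$.

\section{A Tableau for $\DL$}

A type describes one object, a link describes two, and a star describes an object with its neighbours.

\begin{definition}\label{def:star}
A \emph{type} is a set $s\subseteq\clos$ such that
\begin{itemize}
\item $\neg C\in s$ iff $C\notin s$, for $\neg C\in\clos$;
\item $C\sqcap C'\in s$ iff $C,C'\in s$, for $C\sqcap C'\in\clos$;
\item $C\in s$ implies $C'\in s$, for $C\sqsubseteq C'$ in the terminology.
\end{itemize}

Let $e=(s,\rho,t)$, where $s,t$ are types and $\rho\subseteq\mathbf R$ is upward closed under $\sqsubseteq^*$. Its \emph{reverse} is $e^-=(t,\Inv(\rho),s)$. We call $e$ a \emph{link from $s$} if both $e$ and $e^-$ satisfy the following condition (stated for $e$), for all $\exists R.C\in\clos$ and all transitive $T\sqsubseteq^*R$:
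\begin{equation}\label{eq:trans}
\text{if } T\in\rho \text{ and } \exists T.C\in t, \text{ then } \exists R.C\in s.
\end{equation}
It is an \emph{$R$-link} if $R\in\rho$.

A finite multiset of links \emph{satisfies} a restriction on $R$ and $C$ if (\ref{eq:lin}) holds, where $n^+$ and $n^-$ count its $R$-links $(s,\rho,t)$ with $C\in t$ and with $C\notin t$, respectively. A \emph{star of type $s$} is a finite multiset of links from $s$ that satisfies exactly those restrictions in $\clos$ which belong to $s$.
\end{definition}

A tableau is obtained by joining stars.

\begin{definition}
A \emph{tableau} for $D$ has a set of nodes. Each node $x$ carries a type $\Lab(x)$ and a star of that type. The members of the star, taken with multiplicity, are the \emph{rays} of $x$, and those that are $R$-links are its \emph{$R$-rays}. The set of all rays is partitioned into pairs whose two links are reverse to each other. A ray \emph{leads to} the node that owns its partner. We require:
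\begin{enumerate}
\item[T1.] $D\in\Lab(x)$ for some node $x$.
\item[T2.] Distinct rays of a node lead to distinct nodes.
\item[T3.] (Strict semantics only.) For every transitive $T\in\mathbf R$, each node reaches only finitely many nodes along $T$-rays.
\end{enumerate}
\end{definition}

All lemmas hold in both semantics. Their complete proofs are in the appendix.

\begin{lemma}\label{lem:model}
If $D$ has a tableau, then $D$ is satisfiable.
\end{lemma}

\section{Constructing an $\DL$-Tableau}

Let $d$ be the number of restrictions in $\clos$, and index the coordinates of $\mathbb Z^d$ by them. We give each type $s$ a \emph{demand} $b(s)\in\mathbb Z^d$ and each link $e=(s,\rho,t)$ a \emph{weight} $w(e)\in\mathbb Z^d$. For a restriction $Q$ on $R$ and $C$, let $(\alpha,\beta,\gamma)$ be the coefficients of $Q$ if $Q\in s$, and those of its negation otherwise. Put
\[
b(s)_Q=\gamma,\qquad
w(e)_Q=\begin{cases}
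\alpha&\text{if } R\in\rho \text{ and } C\in t,\\
\beta&\text{if } R\in\rho \text{ and } C\notin t,\\
0&\text{if } R\notin\rho.
\end{cases}
\]
By Definition~\ref{def:star}, a finite multiset $\sigma$ of links from $s$ is a star of type $s$ iff
\begin{equation}\label{eq:star}
\sum_{e\in\sigma}w(e)\geq b(s)\quad\text{in every coordinate.}
\end{equation}

Let $L$ be the number of links, and let $m$ be the least positive integer bounding the absolute values of all entries of weights and demands. Put $B=m(L+d+1)$.

\begin{definition}
The directed multigraph $G$ has a vertex $o$, and a vertex $(s,z)$ for each type $s$ and each $z\in\{-B,\dots,B\}^d$. It has the following arcs, whenever both ends are vertices:
\begin{itemize}
\item the \emph{entry arc} $o\to(s,0)$ and the \emph{exit arc} $(s,b(s))\to o$;
\item an arc $(s,z)\to(s,z+w(e))$ with \emph{label} $e$, for each link $e$ from $s$;
\item a \emph{slack arc} $(s,z)\to(s,z-u)$, for each standard basis vector $u$ of $\mathbb Z^d$.
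\end{itemize}
Only arcs of the second kind have labels. A \emph{tour of type $s$} is a walk that begins with $o\to(s,0)$ and ends at its first return to $o$. It may repeat arcs.
\end{definition}

The algorithm starts with the set $H$ of all arcs of $G$. It applies the following rules, in any order, until none is applicable.
\begin{description}
\item[tour-rule:] Delete an arc that lies on no tour within $H$.
\item[inverse-rule:] Delete an arc with label $e$ if no arc of $H$ has label $e^-$.
\end{description}
It \emph{accepts} iff some entry arc $o\to(s,0)$ with $D\in s$ remains. For the weak semantics this is the whole algorithm.

The strict semantics needs a third rule. A \emph{circulation} on $H$ is a map $f\colon H\to\mathbb Q_{\geq0}$ whose inflow equals its outflow at every vertex. Let $f[e]$ be the sum of $f$ over the arcs with label $e$. Call $f$ \emph{$T$-balanced} if $f[e]\leq f[e^-]$ for every $T$-link $e$.
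\begin{description}
\item[balance-rule:] Delete an arc $a$ if, for some transitive $T\in\mathbf R$, no $T$-balanced circulation $f$ on $H$ has $f(a)\geq1$.
\end{description}

\section{Ordering Technique}

\subsection{Stars as tours}

Stars can be arbitrarily large, while $G$ records only bounded partial sums. Nothing is lost, provided that equal terms are spread evenly through the sum. We write $\|\cdot\|$ for the maximum norm.

\begin{lemma}\label{lem:order}
Let $b=n_1v_1+\dots+n_kv_k$, where $n_i\in\mathbb N$ and the vectors $b,v_1,\dots,v_k$ have norm at most $m$. Then the $n_1+\dots+n_k$ terms can be ordered so that every partial sum has norm at most $m(k+1)$.
\end{lemma}

The bound does not depend on the multiplicities $n_i$. This gives the fact that takes the place of the indices technique.

\begin{lemma}\label{lem:tour}
The stars of type $s$ are exactly the multisets of labels of the tours of type $s$ in $G$.
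\end{lemma}

\subsection{Comparison with the indices technique}\label{sec:ban}

The following example is not needed for the proof. It shows why the algorithm of \cite{Y} cannot be kept as printed.

For each nonzero $u\in\{0,1\}^3$, let $P_u$ be a Boolean concept saying that an odd number of the names $A_i$ with $u_i=1$ hold. Let $D$ be the conjunction of $\exists R.A_1$ and the fourteen concepts $W\frac12R.P_u$ and $W\frac12R.\neg P_u$. Let $n(v)$ count the $R$-neighbours at which $A_1,A_2,A_3$ have the truth values $v\in\{0,1\}^3$. The part restrictions say that
\[
\sum_v(-1)^{u\cdot v}\,n(v)=0\qquad\text{for all }u\neq0.
\]
The eight functions $v\mapsto(-1)^{u\cdot v}$ form an orthogonal basis, so this holds iff $n$ is constant. Hence $D$ is satisfiable, and it needs at least eight $R$-neighbours.

At the root, the formula in the proof of Lemma~6 of \cite{Y} gives, in the notation used there, $\bar n=1$, $N^1_1=3$ and $LCM_1=2$. So $BAN_x=6$. The algorithm never gives the root more than six neighbours, and therefore rejects $D$.

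\section{Correctness of the Algorithm}

We prove termination, soundness and completeness. For soundness, the surviving tours supply a partner for every ray, so their stars can be joined into a tableau. For completeness, the tours that describe the neighbourhoods in a model never lose an arc.

\begin{lemma}[Termination]\label{lem:term}
The algorithm stops in time $2^{O(N^4)}$, where $N$ is the length of the input with numbers in binary.
\end{lemma}

\begin{lemma}[Soundness]\label{lem:sound}
If the algorithm accepts, then $D$ has a tableau.
\end{lemma}

\begin{lemma}[Completeness]\label{lem:compl}
If $D$ is satisfiable, then the algorithm accepts.
\end{lemma}

Together with Lemma~\ref{lem:model} and the reduction of subsumption to unsatisfiability, these lemmas prove the result.

\begin{theorem}
In both the weak and the strict semantics, satisfiability and subsumption of $\DL$-concepts with respect to role hierarchies and terminologies are decidable. They are decidable in deterministic exponential time, with numbers coded in binary.
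\end{theorem}

\section{Conclusion}

Existential, number and part restrictions are all linear inequalities over a neighbourhood. Once the neighbours are listed evenly, bounded counters check all of these inequalities together, and their interactions need no analysis. Deciding $\DL$ then amounts to deleting arcs from a finite graph, by two rules in the weak semantics and by three in the strict one.

\section*{Appendix}

Part~A proves Lemmas~1--6 for the weak semantics and uses no outside result. Part~B gives the additions needed for the strict semantics.

\subsection*{A. The weak semantics}

\noindent\textbf{Lemma~\ref{lem:model}.} \emph{If $D$ has a tableau, then $D$ is satisfiable.}

\begin{proof}
Let $E(R)$ be the set of pairs $(x,y)$ such that an $R$-ray of $x$ leads to $y$. Then $E(\Inv(R))$ is the converse of $E(R)$, and $E(R)\subseteq E(S)$ whenever $R\sqsubseteq^*S$. Take the nodes as the domain, and put
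\[
A^\I=\{x\mid A\in\Lab(x)\},\qquad
R^\I=E(R)\ \cup\bigcup_{T\sqsubseteq^*R,\ T\text{ transitive}}E(T)^+,
\]
where $^+$ denotes transitive closure. This respects inverses and the hierarchy. If $R$ is transitive, then $R^\I=E(R)^+$. If $R$ is simple, then $R^\I=E(R)$, and each $R^\I(x)$ is finite because stars are finite.

We show by induction on the concepts $Q\in\clos$ that $x\in Q^\I$ iff $Q\in\Lab(x)$. Names and Boolean connectives are immediate. Let $Q$ be a restriction on $R$ and $C$. By T2, the $R$-rays of $x$ correspond bijectively to its $E(R)$-neighbours. The link of the ray leading to $y$ has third component $\Lab(y)$. So the definition of a star and the induction hypothesis for $C$ give
\[
Q\in\Lab(x)\quad\text{iff}\quad Q\text{ holds at }x\text{ over its }E(R)\text{-neighbours}.\tag{$*$}
\]
This settles number and part restrictions, whose roles are simple.

For $Q=\exists R.C$, it remains to show that $Q\in\Lab(x)$ when $x$ has a witness $y\in C^\I$ with $(x,y)\in R^\I\setminus E(R)$. In that case there is an $E(T)$-path $x=x_0,\dots,x_k=y$ with $k\geq2$, for some transitive $T\sqsubseteq^*R$. Since $C\in\Lab(y)$, the star of $x_{k-1}$ satisfies $\exists T.C$, so $\exists T.C\in\Lab(x_{k-1})$. Condition (\ref{eq:trans}), with $T$ in place of $R$, carries $\exists T.C$ back to $\Lab(x_1)$. One more use of (\ref{eq:trans}) gives $\exists R.C\in\Lab(x)$.

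The terminology now holds by the definition of a type, and $D^\I\neq\emptyset$ by T1. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:order}.} \emph{If $b=\sum_{i=1}^k n_iv_i$ with $n_i\in\mathbb N$ and $\|b\|,\|v_i\|\leq m$, then in some order of the terms all partial sums have norm at most $m(k+1)$.}

\begin{proof}
Give the $j$-th copy of $v_i$ the time $j/n_i$, for $1\leq j\leq n_i$. Sort the terms by time, breaking ties arbitrarily. An initial segment whose last term has time $\lambda\leq1$ contains between $\lambda n_i-1$ and $\lambda n_i$ copies of $v_i$. Its sum is therefore within distance $km$ of $\lambda b$, and $\|\lambda b\|\leq m$. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:tour}.} \emph{The stars of type $s$ are exactly the multisets of labels of the tours of type $s$ in $G$.}

\begin{proof}
A tour of type $s$ passes from $(s,0)$ to $(s,b(s))$, and slack arcs only decrease coordinates. So its labels satisfy (\ref{eq:star}).

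Conversely, given a star, add negated basis vectors to the sum in (\ref{eq:star}) until it equals $b(s)$. There are at most $L+d$ kinds of terms. By Lemma~\ref{lem:order}, they can be ordered so that all partial sums have norm at most $B$. These partial sums trace a walk in $G$ from $(s,0)$ to $(s,b(s))$ with the required labels. Add the entry and exit arcs. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:term}.} \emph{The algorithm stops in time $2^{O(N^4)}$.}

\begin{proof}
We have $d\leq\sharp\clos=O(N^2)$, $\sharp\mathbf R=O(N)$ and $m=2^{O(N)}$. So $L$, $B$ and the number of types are $2^{O(N^2)}$, and $G$ can be built in time $2^{O(N^4)}$. Each rule application deletes an arc. An applicable rule is found in time polynomial in the size of $G$, since an arc lies on a tour within $H$ iff, within $H$, its tail is reachable from $o$ and $o$ is reachable from its head. \qed
\end{proof}

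\noindent\textbf{Lemma~\ref{lem:sound}.} \emph{If the algorithm accepts, then $D$ has a tableau.}

\begin{proof}
Let $H$ be the final set of arcs. We create each node from a tour within $H$, which gives it a type and, by Lemma~\ref{lem:tour}, a star. The first node comes from a tour through a surviving entry arc $o\to(s,0)$ with $D\in s$. This ensures T1. Call a ray \emph{free} while it has no partner, and repeat the following step forever.

\smallskip
\emph{Extension.} For each free ray, with link $e$ say, choose a tour within $H$ that has $e^-$ among its labels. Create a new node from this tour, and pair the free ray with a ray of the new node that has link $e^-$.
\smallskip

Such a tour exists: $e^-$ labels an arc of $H$ because the inverse-rule is inapplicable, and that arc lies on a tour because the tour-rule is inapplicable. In the limit all rays are paired. The pairs form a tree on the nodes, so T2 holds. \qed
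\end{proof}

\noindent\textbf{Lemma~\ref{lem:compl}.} \emph{If $D$ is satisfiable, then the algorithm accepts.}

\begin{proof}
Let $\I$ be a model of $D$. For objects $x,y$ put
\begin{gather*}
\tp(x)=\{C\in\clos\mid x\in C^\I\},\qquad \Gamma(x)=\bigcup_{R\in\mathbf R}R^\I(x),\\
\ell(x,y)=\bigl(\tp(x),\ \{R\in\mathbf R\mid (x,y)\in R^\I\},\ \tp(y)\bigr).
\end{gather*}
Then $\tp(x)$ is a type, and $\ell(x,y)$ is a link with reverse $\ell(y,x)$. Condition (\ref{eq:trans}) holds because $T^\I$ is transitive and contained in $R^\I$. Also, $y\in\Gamma(x)$ iff $x\in\Gamma(y)$.

Call a finite set $Y\subseteq\Gamma(x)$ \emph{adequate} for $x$ if it includes each of the sets $R^\I(x)$, $R\in\mathbf R$, that is finite, and contains a witness for each $\exists R.C\in\tp(x)$. Adequate sets exist, and they stay adequate when a member of $\Gamma(x)$ is added.

If $Y$ is adequate, the links $\ell(x,y)$, $y\in Y$, form a star of type $\tp(x)$. Indeed, all neighbours on simple roles are retained, true existential restrictions keep a witness, and false ones have none. By Lemma~\ref{lem:tour}, choose a tour $\tau(x,Y)$ for this star. Let $H_0$ be the set of arcs on all the tours $\tau(x,Y)$.

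As long as $H_0\subseteq H$, no rule deletes an arc of $H_0$. This is clear for the tour-rule. For the inverse-rule, every label in $H_0$ has the form $\ell(x,y)$ with $y\in\Gamma(x)$. Some set $Y'$ adequate for $y$ contains $x$, and the reverse label $\ell(y,x)$ occurs on $\tau(y,Y')$.

So $H_0$ survives. It contains the entry arc $o\to(\tp(x),0)$ for each $x\in D^\I$, and the algorithm accepts. \qed
\end{proof}

\subsection*{B. The strict semantics}

We use two classical facts.
\begin{itemize}
\item Solvability over $\mathbb Q$ of a finite system of non-strict linear inequalities with integer coefficients is decidable in polynomial time \cite{Kha}.
\item (Euler's theorem.) If a finite connected directed multigraph has equal in-degree and out-degree at every vertex, then some closed walk uses each arc exactly once.
\end{itemize}

Lemmas~\ref{lem:order} and~\ref{lem:tour} do not depend on the semantics. In Lemma~\ref{lem:model}, T3 gives each $E(T)^+$ finite neighbourhoods, so the model built there is strict. In Lemma~\ref{lem:term}, the balance-rule is tested in time polynomial in the size of $G$, by one system of linear inequalities for each arc and each transitive role. Soundness and completeness remain.

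\begin{proof}[of Lemma~\ref{lem:sound}]
We start as in Part~A and use a second kind of step, for a transitive role $T\in\mathbf R$. It adds finitely many nodes and leaves no $T$-ray free.

\smallskip
\emph{Closing $T$.} Let $g(a)$ be the total number of uses of the arc $a$ by the tours of the finitely many present nodes. Then $g$ is a circulation on $H$. Since the balance-rule is inapplicable, each arc of $H$ has a $T$-balanced circulation that is positive on it. Adding these and scaling, we get a $T$-balanced circulation $f$ whose values are even integers, with $f>g$ on every arc of $H$.

Take $f(a)-g(a)$ copies of each arc $a\in H$. They form a connected multigraph, since every arc of $H$ lies on a tour within $H$. Euler's theorem gives a closed walk through all of them. Cut this walk at $o$ into tours, and create a node from each tour. There are now exactly $f[e]$ rays with link $e$, for every $e$.

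Pair free rays with mutually reverse links for as long as possible. Suppose that a free ray with a $T$-link $e$ remains.
\begin{itemize}
\item If $e\neq e^-$, then equally many rays with link $e$ and with link $e^-$ are paired. As $f[e]\leq f[e^-]$, some ray with link $e^-$ is free too.
\item If $e=e^-$, then an even number of rays with link $e$ are paired. As $f[e]$ is even, a second such ray is free.
\end{itemize}
In both cases the pairing could have continued. So every $T$-ray of a present node now leads to a present node.
\smallskip

Proceed in rounds, each consisting of one extension followed by the closing of every transitive role in $\mathbf R$. In the limit all rays are paired and T1 holds. Every node is present at some closing of $T$, and pairs are never changed. Hence it lies in a finite set of nodes that no $T$-ray leaves, which gives T3.

Closing may violate T2. We restore it by copying nodes, as in \cite[Lemma~15]{BLT}, here through a standard covering construction \cite{GT}. Let $\Pi$ be the set of pairs in the partition of the rays. For each $\{h,h'\}\in\Pi$, let $\delta_h\in\mathbb Z_3^\Pi$ be the basis vector at that coordinate, and let $\delta_{h'}=-\delta_h$. Since $1\neq-1$ in $\mathbb Z_3$, distinct rays get distinct vectors.

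Replace each node $x$ by copies $(x,u)$, $u\in\mathbb Z_3^\Pi$. If the ray $h$ of $x$ has the partner $h'$ at $y$, pair the copy of $h$ at $(x,u)$ with the copy of $h'$ at $(y,u+\delta_h)$. This is consistent because $\delta_h+\delta_{h'}=0$. Now T2 holds, as the vectors $\delta_h$ are distinct, and T1 is kept.

Finally, the walks from $x$ along $T$-rays use only finitely many nodes and rays in total. Their lifts from $(x,u)$ therefore change $u$ only in a fixed finite set of coordinates, each with three possible values. So T3 is kept as well. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:compl}]
We must show that the balance-rule also spares $H_0$ while $H_0\subseteq H$. In a strict model, $\Gamma(x)$ is the only set adequate for $x$. Write $\tau(x)$ for its tour.

Let the arc $a$ lie on $\tau(x)$, and let $T\in\mathbf R$ be transitive. The set $X=\{x\}\cup T^\I(x)$ is finite, and it contains the $T$-neighbours of all its members. Let $f$ count the uses of each arc by the tours $\tau(y)$, $y\in X$. Then $f$ is a circulation on $H$ with $f(a)\geq1$, and
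\[
f[e]=\sharp\{(y,z)\mid y\in X,\ z\in\Gamma(y),\ \ell(y,z)=e\}.
\]
If $e$ is a $T$-link, then $z\in X$ for each such pair. So $(y,z)\mapsto(z,y)$ maps the pairs counted by $f[e]$ injectively to those counted by $f[e^-]$. Thus $f$ is $T$-balanced, and $a$ is not deleted. \qed
\end{proof}

\end{document}
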